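# Rigidity in Contrastive Learning: Closing the Downstream Gap without Collapsing Positive Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Topology-aware contrastive learning holds positive pairs at a target distance $\eta>0$ through a connectivity loss $\mathcal L_\eta$. Sun, Qian and Wang (2026) bound the gap between its downstream and InfoNCE risks by $b\sqrt{\mathcal L_\eta}+O(\sqrt{N/C}+m^{-1/2})$. Like other bounds based on alignment or intra-class variance, this stays positive when $\mathcal L_\eta\to0$ and the number $m$ of negatives grows. We remove this floor whenever augmentation overlap connects each class. The gap is then at most
$$\frac{2\eta\sqrt{J\mathcal L_\eta}+\mathcal L_\eta}{\gamma}+\frac3m ,$$
where $\gamma$ is the intra-class spectral gap and $J$ is a local overlap index. If classes have $N$ samples and every view is shared by $C_*$ of them, then $J\le N/C_*-1$. The proof uses a Poincaré inequality with signed weights, an analogue of a stress in rigidity theory. We also determine the worst-case gap up to absolute constants in all parameters, and the exact coefficient of $\sqrt{\mathcal L_\eta}$ for every connected atomless augmentation scheme.

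## 1. Introduction

Downstream guarantees for contrastive learning commonly follow one route. Training aligns the views of each sample, overlapping views spread the alignment through the class, and the class shrinks towards its mean (Wang et al., 2022; Zhang et al., 2025).

Sun et al. (2026) argue that such shrinking can confuse classes, and they penalize the deviation of positive-pair distances from a radius $\eta>0$. Their main guarantee, Theorem 4.7, is
$$\mathcal L^\mu_{\rm CE}+\log(m/K)\le \mathcal L_{\rm NCE}+b\sqrt{\mathcal L_\eta}+O\big(\sqrt{N/C}+m^{-1/2}\big).\tag{1}$$
Here $K$ is the number of classes, $N$ is the class size, $C\le N$ counts a sample's neighbors in feature space, and $b$ depends on the positive-pair correlation. The term $\sqrt{N/C}$ never vanishes. A better variance estimate cannot repair this because, as those authors note, $\eta>0$ keeps the intra-class variance positive.

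We show that the gap can close while the variance stays positive. Consider two images that share a fixed fraction of their views. If the views of each image are at mutual distance $\eta$, they form a regular simplex. A large set of vertices of a regular simplex has almost the same centroid as the whole simplex. The two images therefore have almost the same centroid, although neither simplex has shrunk. Only the centroids matter for the upper bound.

Our contributions are the following:

- We prove a two-sided bound on the gap that vanishes as $\mathcal L_\eta\to0$ and $m\to\infty$ at fixed $\eta$. The connectivity factor multiplies $\sqrt{\mathcal L_\eta}$, whereas in (1) it is added (Theorem 4.3).
- We deduce that near-minimizers of the regularized objective classify perfectly in the limit, with intra-class variance tending to $\eta^2/2$ (Corollary 4.4).
- We show that the feature-space connectivity behind (1) cannot remove the floor, and we extend our bound to approximate overlap (Propositions 4.5 and 4.6).
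- We find the exact first-order constant for each scheme and prove that our upper bound is minimax optimal (Theorems 5.1 and 5.2).

## 2. Related Work

### 2.1. Downstream Guarantees for Contrastive Learning

Saunshi et al. (2019) and Bao et al. (2022) analyze the mean classifier when positive pairs are independent given the label. Wang et al. (2022) remove this assumption at the cost of the intra-class standard deviation, and (1) builds on their bound. Zhang et al. (2025) control the variance by propagating approximate alignment through the augmentation graph. The bound of Cui et al. (2025) contains the largest distance between two views. All of these costs stay positive when views lie at distance $\eta$.

Wang et al. (2026) use the *internal discrepancy* $\mathbb E\|\mathbb E[f(x^+)\mid x]-\mu_y\|$. This quantity depends on the labels, and apart from conditional independence they control it through alignment and intra-class spread. It dominates the quantity $V(f)$ that we bound by the label-free loss $\mathcal L_\eta$.

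Spectral properties of augmentation graphs were used by HaoChen et al. (2021). The $O(1/m)$ bias of InfoNCE is known (Whiteley, 2026), and we reprove it only to be self-contained.

### 2.2. Persistent Homology and Rigidity

The connectivity loss is due to Hofer et al. (2019), and Hofer et al. (2020) relate connectivity to concentration of mass. Certifying rigidity by signed edge weights goes back to Connelly (1982). Sun, Boyd, Xiao and Diaconis (2006) developed the duality between edge weights and maximum variance under distance constraints. The simplex geometry of high-dimensional samples is described by Hall et al. (2005). Our contribution is to construct a stress explicitly from augmentation overlap and to show that the least norm of a stress governs the downstream gap.

## 3. Topology-Aware Contrastive Learning

### 3.1. Losses

There are $K\ge2$ classes of $N\ge2$ samples each. An *augmentation scheme* assigns to each sample $a$ a distribution $A_a$ of views. Draw $a$ uniformly, let $y$ be its class, and draw $x,x^+$ independently from $A_a$. Views inherit the label $y$. The negatives $x_1^-,\dots,x_m^-$ are independent copies of $x$.

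An encoder $f$ is a measurable map into the unit ball of some $\mathbb R^d$. Fix $\eta\in(0,1]$, and write $D=\|f(x)-f(x^+)\|$ and $\mu_k=\mathbb E[f(x)\mid y=k]$. We use the losses in Eqs. (1), (6) and (13) of Sun et al. (2026):
$$\mathcal L_{\rm NCE}=-\mathbb E\log\frac{e^{\langle f(x),f(x^+)\rangle}}{\sum_{i=1}^m e^{\langle f(x),f(x_i^-)\rangle}},\qquad \mathcal L_\eta=\mathbb E(D-\eta)^2,\qquad \mathcal L^\mu_{\rm CE}=-\mathbb E\log\frac{e^{\langle f(x),\mu_y\rangle}}{\sum_{k=1}^K e^{\langle f(x),\mu_k\rangle}}.$$
The object of study is the gap
$$\Gamma(f)=\mathcal L^\mu_{\rm CE}+\log(m/K)-\mathcal L_{\rm NCE}.$$
Define the centroids, their intra-class variance, and the intra-class covariance by
$$g(a)=\mathbb E[f(x)\mid a],\qquad V(f)=\mathbb E\|g(a)-\mu_y\|^2,\qquad \Sigma=\mathbb E\,\mathrm{Cov}(f(x)\mid y).$$
The positive-pair correlation is $\omega=V(f)/\operatorname{tr}\Sigma$, taken to be $0$ if $\Sigma=0$. The coefficient in (1) is $b=(2(1-\omega))^{-1/2}$.

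### 3.2. Overlap

For $j$ in class $y$, let $\pi_j(x)=\Pr(a=j\mid x,y)$. For $a,j$ in the same class, put $Q_{aj}=\mathbb E[\pi_j(x)\mid a]$. In class $k$, Bayes' rule gives $Q_{aj}=N\,\mathbb E[\pi_a(x)\pi_j(x)\mid y=k]$. Each class therefore has a symmetric, stochastic, positive semidefinite matrix $Q$.

**Definition 3.1.** (Overlap Parameters). The *spectral gap* $\gamma$ is the minimum over classes of $1-\lambda_2(Q)$. The *overlap index* is $J=\mathbb E(t-1)^2$, where
$$t=\sum_{j:\,Q_{aj}>0}\frac{\pi_j(x)\,\pi_j(x^+)}{Q_{aj}}.$$
The *sharing number* $C_*\ge1$ is the largest number such that $\max_j\pi_j(x)\le1/C_*$ almost surely. The *degree* $\Delta\le N$ is the largest number of nonzero entries in a row of $Q$.

None of these parameters depends on the encoder. We have $\gamma>0$ exactly when every class is connected, two samples being adjacent if their view distributions are not mutually singular.

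## 4. Rigidity Analysis of Contrastive Learning

### 4.1. The Mechanism of Rigidity

A Poincaré inequality bounds $V(f)$ by a positively weighted average of $D^2$, so it pays for $\eta^2$. Weights of mean zero cancel this cost.

**Definition 4.1.** (Stress). A *stress* is a symmetric square-integrable function $w(x,x^+)$ such that $\mathbb E[w\mid x]=0$ and
$$V(h)\le\mathbb E\big[w\,\langle h(x),h(x^+)\rangle\big]$$
for every bounded measurable map $h$ into a Euclidean space. Let $S$ be the infimum of $\|w\|_2$ over all stresses.

**Lemma 4.2.** (Overlap Gives a Stress). *If $\gamma>0$, then $w=\frac2\gamma\mathbb E[t-1\mid x,x^+]$ is a stress, with $w\ge-2/\gamma$ and $\|w\|_2\le2\sqrt J/\gamma$. Moreover,*
$$J\le\Delta/C_*-1\le N/C_*-1 .$$

### 4.2. Downstream Generalization Bounds

**Theorem 4.3.** (Generalization without a Floor). *Every encoder with $\omega<1$ satisfies*
$$\Gamma(f)\le\omega\min\big\{1,\;b^2(\eta+\sqrt{\mathcal L_\eta})^2\big\}+\frac3m.\tag{2}$$
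*If $\gamma>0$, every encoder satisfies $b^2\le1/(2\gamma)$ and*
$$-\frac{6\sqrt{\mathcal L_\eta}}{\gamma}\;\le\;\Gamma(f)\;\le\;\frac{2\eta\sqrt{J\mathcal L_\eta}+\mathcal L_\eta}{\gamma}+\frac3m.\tag{3}$$

**Remark:** Inequality (2) is elementary and already implies (1). Indeed, $\min\{1,u^2\}\le u$ gives $\Gamma\le b\sqrt{\mathcal L_\eta}+b\eta+3/m$, whereas the explicit connectivity term in the proof of (1) is $b\beta\sqrt{2N/C+4}$ with $\beta\ge\eta$.

The main result is (3). With Lemma 4.2 it gives
$$\mathcal L^\mu_{\rm CE}+\log\frac mK\le\mathcal L_{\rm NCE}+\frac{2\eta}{\gamma}\sqrt{\mathcal L_\eta}\cdot\sqrt{\frac N{C_*}-1}+\frac{\mathcal L_\eta}\gamma+\frac3m .$$
It improves on the variance-based bound of order $\eta^2/\gamma$ as soon as $(J+1)\mathcal L_\eta\ll\eta^2$.

The theorem also applies to the training objective $\mathcal L_{\eta\text{-NCE}}=\mathcal L_{\rm NCE}+\lambda\mathcal L_\eta$. Call a scheme *atomless* if every $A_a$ is atomless.

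**Corollary 4.4.** (Classification without Collapse). *If $\lambda\gamma>1$, every encoder satisfies*
$$\mathcal L^\mu_{\rm CE}+\log\frac mK\le\mathcal L_{\eta\text{-NCE}}+\frac{\eta^2J}{\gamma(\lambda\gamma-1)}+\frac3m.\tag{4}$$
*Now fix an atomless scheme with $\gamma>0$ in which views determine labels. Let $\lambda,m\to\infty$, and take unit-norm encoders whose objective is within $o(1)$ of its infimum over unit-norm encoders of all dimensions. Then the error probability of the mean classifier tends to $0$, while $\operatorname{tr}\Sigma\to\eta^2/2$.*

### 4.3. The Role of Overlap

The number $C$ in (1) is different from $C_*$. Two samples are neighbors for $C$ if some pair of their views has feature distance in an interval $[\alpha,\beta]$ around $\eta$. This condition is too weak to remove the floor.

**Proposition 4.5.** (Feature-Space Neighbors Are Not Enough). *Let $N$ be even, let the $A_a$ be atomless and mutually singular, and let $\alpha\le\eta<\beta$. There is a sequence of unit-norm encoders under which any two samples of a class are neighbors, $b$ is bounded and $\mathcal L_\eta\to0$, but*
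$$\liminf\Gamma\ge\min\{1/16,\;(\beta^2-\eta^2)/8\}.$$

Views need not coincide exactly, however. It suffices that views with the same content have similar *mean* features.

**Proposition 4.6.** (Approximate Overlap). *Let $\sigma$ be any measurable function of the view. Suppose that the scheme with views $\sigma(x)$ has spectral gap $\gamma_\sigma>0$ and overlap index $J_\sigma$. Put $\delta^2=\mathbb E\big\|\mathbb E[f\mid a,\sigma]-\mathbb E[f\mid y,\sigma]\big\|^2$. Then*
$$\Gamma(f)\le\frac2{\gamma_\sigma}\Big(2\eta\sqrt{J_\sigma\mathcal L_\eta}+\mathcal L_\eta+\delta^2\Big)+\frac3m .$$

**Limitations.** Our results concern population risks and the pairwise connectivity loss. We do not treat the spanning-tree loss on three or more views. Also, $\mathcal L_\eta\to0$ requires growing dimension: (8) below gives $\mathbb ED^2=2\,\mathbb E\operatorname{tr}\Sigma_a\le3\sqrt{d\,\mathcal L_\eta}$. The inequalities of Theorem 4.3 hold in every dimension, while the optimality results allow the dimension to vary.

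## 5. Optimality

We first fix the augmentation scheme. Let $G(\varepsilon)$ be the supremum of $\Gamma(f)$ over unit-norm encoders of any dimension with $\mathcal L_\eta\le\varepsilon$.

**Theorem 5.1.** (Exact First-Order Constant). *For every atomless scheme with $\gamma>0$, as $\varepsilon\to0$,*
$$S\eta\sqrt\varepsilon-o(\sqrt\varepsilon)\le G(\varepsilon)\le S\eta\sqrt\varepsilon+o(\sqrt\varepsilon)+3/m,$$
*where the $o(\cdot)$ terms do not depend on $m$.*

We next let the scheme vary.

**Theorem 5.2.** (Minimax Gap). *Let $K\ge2$, $m\ge1$, $\eta\in(0,1]$, $\gamma_0\in(0,1/4]$, $J_0\ge2$ and $\varepsilon>0$. Over schemes of any class size with $\gamma\ge\gamma_0$ and $J\le J_0$,*
$$\sup G(\varepsilon)\asymp\min\left\{1,\;\frac{\varepsilon+\eta\min\{\eta,\sqrt{J_0\varepsilon}\}}{\gamma_0}\right\}+\frac1m,\tag{5}$$
*with absolute constants.*

*Furthermore, let $C_*\ge1$ and $q=N/C_*\ge3$ be integers, and let $\varepsilon\le\gamma_0^2\eta^2/(64(q-1))$. Then some scheme with class size $N$, sharing number $C_*$ and $\gamma\ge\gamma_0$ has*
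$$G(\varepsilon)\ge\frac{\eta\sqrt{(N/C_*-1)\,\varepsilon}}{128\,\gamma_0}.\tag{6}$$

**Remark:** Theorem 5.1 shows that stresses lose nothing at first order, on any such scheme. Theorem 5.2 shows that the minimum of (2) and (3) cannot be improved beyond a constant in terms of these parameters. The threshold $\mathcal L_\eta\asymp\eta^2/J$, below which rigidity helps, is therefore sharp. So is the factor $\sqrt{N/C_*}$.

## 6. Conclusion

A positive target distance keeps classes from collapsing, but it need not leave a gap between the contrastive and downstream risks. When augmentations overlap, nearly constant positive-pair distances force the centroids of a class together. The worst-case gap is then $S\eta\sqrt{\mathcal L_\eta}$ to first order, up to $O(1/m)$, where $S\le2\sqrt J/\gamma$ is the least norm of a stress.

## A. Proof of Section 4

Throughout, $\kappa=1-\eta^2/2\in[1/2,1)$. We abbreviate $f(x),f(x^+)$ to $f,f^+$, and likewise for other maps. We begin with three lemmas.

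**Lemma A.1.** *Let $T(f)=\mathbb E[f^\top\Sigma f]$. Then*
$$V(f)-4T(f)\le\Gamma(f)\le V(f)+3/m.$$
*If all inner products between values of $f$ lie in an interval of length $2v$, then $T(f)\le v^2$.*

*Proof.* Given $x$, put
$$Z_m=\frac1m\sum_ie^{\langle f(x),f(x_i^-)\rangle},\qquad Z=\mathbb E[Z_m\mid x],\qquad Z_0=\frac1K\sum_ke^{\langle f(x),\mu_k\rangle}.$$
All three lie in $[1/e,e]$. Since $\mathbb E\langle f,f^+\rangle-\mathbb E\langle f,\mu_y\rangle=\mathbb E\|g(a)\|^2-\mathbb E\|\mu_y\|^2=V(f)$,
$$\Gamma=V(f)-\mathbb E\log(Z/Z_0)+\mathbb E\log(Z/Z_m).\tag{7}$$
Taylor's formula within each class gives $0\le Z-Z_0\le\frac e2f^\top\Sigma f$. Hence $0\le\log(Z/Z_0)\le4f^\top\Sigma f$.

The last term of (7) is nonnegative by Jensen's inequality. A variable in $[1/e,e]$ with mean $Z$ has variance at most $(e-Z)(Z-1/e)$. Thus, conditionally on $x$,
$$\mathbb E\log\frac Z{Z_m}\le\mathbb E\frac{Z-Z_m}{Z_m}=\mathbb E\frac{(Z-Z_m)^2}{ZZ_m}\le\frac em\Big(e+\frac1e-Z-\frac1Z\Big)\le\frac{(e-1)^2}m\le\frac3m .$$
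Finally, $T(f)$ is an average of variances of inner products, which gives the last claim. ∎

**Lemma A.2.** *Let $\Sigma_a=\mathrm{Cov}(f\mid a)$. Then*
$$\gamma\Sigma\preceq\mathbb E\Sigma_a\qquad\text{and}\qquad\mathbb E\|\Sigma_a\|_F\le\tfrac32\sqrt{\mathcal L_\eta}.\tag{8}$$

*Proof.* Fix a vector $u$. Put $\phi=\langle u,f-\mu_y\rangle$ and $\psi(a)=\mathbb E[\phi\mid a]$. The function $\psi$ has mean zero in each class, so
$$\mathbb E\big(\mathbb E[\psi\mid x,y]\big)^2=\mathbb E[\psi\, Q\psi]\le(1-\gamma)\mathbb E\psi^2 .$$
Apply Cauchy–Schwarz to $\mathbb E\psi^2=\mathbb E\big[\phi\,\mathbb E[\psi\mid x,y]\big]$ to obtain $\mathbb E\psi^2\le(1-\gamma)\mathbb E\phi^2$. Hence $u^\top(\mathbb E\Sigma_a)u=\mathbb E\phi^2-\mathbb E\psi^2\ge\gamma\,u^\top\Sigma u$.

Given $a$, centering in both $x$ and $x^+$ is an orthogonal projection of $L^2(A_a\otimes A_a)$. It maps $D^2-\eta^2$ to $-2\langle f-g(a),f^+-g(a)\rangle$, whose norm is $2\|\Sigma_a\|_F$. Now use $|D^2-\eta^2|\le3|D-\eta|$ and average over $a$. ∎

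**Lemma A.3.** (Lifting). *Let the scheme be atomless, and let $F$ be an encoder with finitely many values. Put*
$$\widetilde{\mathcal L}(F)=\mathbb E\Big(\sqrt{2-2\langle F,F^+\rangle}-\eta\Big)^2 .$$
*There are unit-norm encoders $f_M$ such that $\mathcal L^\mu_{\rm CE}(f_M)=\mathcal L^\mu_{\rm CE}(F)$, $\mathcal L_{\rm NCE}(f_M)\to\mathcal L_{\rm NCE}(F)$ and $\mathcal L_\eta(f_M)\to\widetilde{\mathcal L}(F)$. In particular, $G(\varepsilon)\ge\Gamma(F)$ whenever $\widetilde{\mathcal L}(F)<\varepsilon$.*

*Proof.* Lyapunov's theorem states that the range of a finite-dimensional atomless vector measure is convex. We can therefore split each level set of $F$ into $2M$ parts that have equal measure under every $A_a$. Label the parts by $\xi\in\{\pm e_1,\dots,\pm e_M\}$. Under each $A_a$, the vector $\xi$ is uniform and independent of $F$.

Set $f_M=(F,\sqrt{1-\|F\|^2}\,\xi)$. Its class means are those of $F$, padded with zeros. For a positive or negative pair, the inner products under $f_M$ and $F$ agree with probability at least $1-1/M$. All integrands are bounded, so the limits follow. ∎

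### A.1. Proof of Lemma 4.2

If $Q_{aj}=0$, then $\pi_j=0$ almost surely under $A_a$. Hence $t\ge0$ and $\mathbb E[t\mid a,x]=\sum_j\pi_j(x)=1$. This gives $\mathbb E[w\mid x]=0$ and $w\ge-2/\gamma$. Symmetry is clear, and the norm bound follows from Jensen's inequality.

Given $(a,x)$, draw a second sample $a'$ with probabilities $\pi_j(x)$. Then $a$ and $a'$ are i.i.d. given $(x,y)$, and $\Pr(a'=j\mid a)=Q_{aj}$. Let $h$ be bounded, with centroids $g$. For $Q_{aj}>0$ define
$$\nu_{aj}=\frac{\mathbb E[h(x)\pi_j(x)\mid a]}{Q_{aj}}=\mathbb E[h(x)\mid a,\,a'=j].$$
Exchangeability gives $\nu_{aj}=\nu_{ja}$. Also $\sum_jQ_{aj}\nu_{aj}=g(a)$. Since $x$ and $x^+$ are independent given $a$, we have $\mathbb E[t\langle h,h^+\rangle\mid a]=\sum_jQ_{aj}\|\nu_{aj}\|^2$. Therefore
$$B:=\mathbb E\big[(t-1)\langle h,h^+\rangle\big]=\mathbb E\|\nu_{aa'}-g(a)\|^2.\tag{9}$$
By the definition of $\gamma$ and the symmetry of $\nu$,
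$$2\gamma V(h)\le\mathbb E\|g(a)-g(a')\|^2\le2\,\mathbb E\|g(a)-\nu_{aa'}\|^2+2\,\mathbb E\|g(a')-\nu_{a'a}\|^2=4B .$$
So $V(h)\le2B/\gamma=\mathbb E[w\langle h,h^+\rangle]$, and $w$ is a stress.

To bound $J$, fix $a$ and put $R_{jl}=\mathbb E[\pi_j(x)\pi_l(x)\mid a]$. Then $R_{jl}\le Q_{al}/C_*$ and $\sum_lR_{jl}=Q_{aj}$. Summing over indices with $Q_{aj},Q_{al}>0$,
$$\mathbb E[t^2\mid a]=\sum_{j,l}\frac{R_{jl}^2}{Q_{aj}Q_{al}}\le\frac1{C_*}\sum_{j,l}\frac{R_{jl}}{Q_{aj}}\le\frac\Delta{C_*}.$$
Since $J=\mathbb Et^2-1$, the proof is complete. ∎

### A.2. Proof of Theorem 4.3

We have $\operatorname{tr}\Sigma\le1$ and $\mathbb ED^2=2(\operatorname{tr}\Sigma-V(f))=\operatorname{tr}\Sigma/b^2$. Also $\|D\|_2\le\eta+\sqrt{\mathcal L_\eta}$. Since $V(f)=\omega\operatorname{tr}\Sigma$, Lemma A.1 gives (2). Taking traces in (8) gives $\omega\le1-\gamma$, that is, $b^2\le1/(2\gamma)$.

Let $W$ be any square-integrable random variable with $\mathbb E[W\mid x]=\mathbb E[W\mid x^+]=0$. It is orthogonal to $\|f\|^2$, to $\|f^+\|^2$ and to constants. Write $W_-=\max\{-W,0\}$. Using $D^2-\eta^2=2\eta(D-\eta)+(D-\eta)^2$,
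$$\mathbb E[W\langle f,f^+\rangle]=-\tfrac12\mathbb E[W(D^2-\eta^2)]\le\eta\|W\|_2\sqrt{\mathcal L_\eta}+\tfrac12\mathbb E\big[W_-(D-\eta)^2\big].\tag{10}$$
Taking $W$ to be the stress of Lemma 4.2 yields
$$V(f)\le\frac{2\eta\sqrt{J\mathcal L_\eta}+\mathcal L_\eta}\gamma.\tag{11}$$
By (8),
$$T(f)\le\|\Sigma\|_{\rm op}\le\frac{3\sqrt{\mathcal L_\eta}}{2\gamma}.\tag{12}$$
Substituting (11), (12) and $V(f)\ge0$ into Lemma A.1 proves (3). ∎

### A.3. Proof of Corollary 4.4

The AM–GM inequality gives
$$\frac{2\eta\sqrt{J\mathcal L_\eta}}\gamma\le\Big(\lambda-\frac1\gamma\Big)\mathcal L_\eta+\frac{\eta^2J}{\gamma(\lambda\gamma-1)},$$
so (4) follows from (3).

Let $F$ map the classes to the vertices of a centered regular simplex of radius $\sqrt\kappa$. Then $\widetilde{\mathcal L}(F)=0$, and $\Gamma(F)\ge0$ by Lemma A.1. Its downstream risk is
$$\mathcal L^*=\log\big(1+(K-1)e^{-\kappa K/(K-1)}\big).$$
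By Lemma A.3, the infimum of the objective is at most $\mathcal L^*+\log(m/K)$. Since $\mathcal L_{\rm NCE}\ge\log m-2$, the near-minimizers have $\mathcal L_\eta\to0$. By (4), they have $\limsup\mathcal L^\mu_{\rm CE}\le\mathcal L^*$.

By (11) and (12), $V(f)\to0$ and $\|\Sigma\|_{\rm op}\to0$. Hence $\mathbb E\|\mu_y\|^2=1-\mathbb ED^2/2-V(f)\to\kappa$, and $\operatorname{tr}\Sigma=1-\mathbb E\|\mu_y\|^2\to\eta^2/2$.

The last step is the usual convexity argument for simplex optimality (cf. Graf et al., 2021). For $k\ne l$ put $M_{kl}=\langle\mu_k,\mu_k-\mu_l\rangle$. Their average $\bar M$ is at most $\frac K{K-1}\mathbb E\|\mu_y\|^2$. By Jensen's inequality,
$$\mathcal L^\mu_{\rm CE}\ge\frac1K\sum_k\log\Big(1+\sum_{l\ne k}e^{-M_{kl}}\Big)\ge\log\big(1+(K-1)e^{-\bar M}\big),$$
and the second inequality is strict unless all $M_{kl}$ are equal. Every limit point therefore has $M_{kl}=\kappa K/(K-1)>0$ for all $k\neq l$. Within class $k$, the margin $\langle f,\mu_k-\mu_l\rangle$ has mean $M_{kl}$ and variance at most $4K\|\Sigma\|_{\rm op}\to0$. Chebyshev's inequality finishes the proof. ∎

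### A.4. Proof of Propositions 4.5 and 4.6

*Proposition 4.5.* Let $v=\min\{1/8,(\beta^2-\eta^2)/4\}$. Put $F=(\sqrt{\kappa-v},\pm\sqrt v)$, using each sign on the views of half the samples of every class. Then $\widetilde{\mathcal L}(F)=0$ and $V(F)=v$. Lemma A.1 gives $\Gamma(F)\ge v-4v^2\ge v/2$.

Take the encoders $f_M$ of Lemma A.3 with $M\ge2$. Any two samples have views at distance $\eta$ or $\sqrt{\eta^2+4v}\le\beta$, so they are neighbors. Finally, $\operatorname{tr}\Sigma=v+\eta^2/2$, so $b^2=1/2+v/\eta^2$ for every $M$. ∎

*Proposition 4.6.* Repeat Section A.1 with $h=f$, computing $\pi$, $Q$, $t$ and $a'$ from $\sigma(x)$. Identity (9) still holds. Applying (10) with $W=t-1\ge-1$ gives $B\le\eta\sqrt{J_\sigma\mathcal L_\eta}+\mathcal L_\eta/2$.

Only the symmetry of $\nu$ is lost. Put $\bar f(a,\sigma)=\mathbb E[f\mid a,\sigma]$. Since $a,a'$ are i.i.d. given $(y,\sigma)$,
$$\nu_{aa'}-\nu_{a'a}=\mathbb E\big[\bar f(a,\sigma)-\bar f(a',\sigma)\mid a,a'\big],$$
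and this has second moment at most $2\delta^2$. The triangle inequality gives $\sqrt{2\gamma_\sigma V(f)}\le2\sqrt B+\sqrt2\,\delta$. Thus $\gamma_\sigma V(f)\le4B+2\delta^2$, and Lemma A.1 applies. ∎

## B. Proof of Section 5

### B.1. Proof of Theorem 5.1

By Lemma 4.2, $S<\infty$.

*Upper bound.* Let $w$ be a stress and let $M>0$. Since $|D-\eta|\le2$,
$$\tfrac12\mathbb E[w_-(D-\eta)^2]\le\tfrac M2\mathcal L_\eta+\|(w_--M)_+\|_2\sqrt{\mathcal L_\eta}.$$
Take $M=\varepsilon^{-1/4}$ and use (10). This gives $V(f)\le\eta\|w\|_2\sqrt\varepsilon+o(\sqrt\varepsilon)$, uniformly over encoders with $\mathcal L_\eta\le\varepsilon$. Let $\|w\|_2\downarrow S$ and apply Lemma A.1.

*Duality.* Consider the set
$$\mathcal G=\big\{\langle h,h^+\rangle+r(x)+r(x^+):\ h,r\text{ take finitely many values},\ V(h)\ge1\big\}\subset L^2,$$
where $h$ is vector-valued and $r$ is real-valued. It is convex, as the concatenation $(\sqrt p\,h_1,\sqrt{1-p}\,h_2)$ shows.

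If $\mathcal G$ is empty, then $V\equiv0$ and $S=0$. Lemma A.3 with $F\equiv\sqrt\kappa$ then gives $G(\varepsilon)\ge0$, as required.

Otherwise, let $\rho=\inf_{k\in\mathcal G}\|k\|_2$. Every stress satisfies $\mathbb E[wk]\ge1$ on $\mathcal G$, so $S\rho\ge1$ and $\rho>0$. Let $k_*$ be the point of least norm in the closure of $\mathcal G$, and put $w=k_*/\rho^2$. This function is symmetric, and the projection theorem gives $\mathbb E[wk]\ge1$ on $\mathcal G$.

We check that $w$ is a stress. Since $r$ may be multiplied by any real number, $\mathbb E[w\mid x]=0$. Rescaling gives $\mathbb E[w\langle h,h^+\rangle]\ge V(h)$ for finitely-valued $h$ with $V(h)>0$. If $V(h)=0$, append a vanishing multiple of a finitely-valued map with $V>0$. Uniform approximation extends the inequality to all bounded $h$. Thus $w$ is a stress of norm $1/\rho$, and $S=1/\rho$.

*Lower bound.* Fix $k=\langle h,h^+\rangle+r+r^+\in\mathcal G$. For small $\tau>0$, the map
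$$F_\tau=\big(\sqrt\kappa+\tau r/\sqrt\kappa,\ \sqrt\tau\,h\big)$$
takes values in the unit ball and satisfies $\langle F_\tau,F_\tau^+\rangle=\kappa+\tau k+O(\tau^2)$. Therefore
$$\widetilde{\mathcal L}(F_\tau)=\tau^2\|k\|_2^2/\eta^2+O(\tau^3).$$
We have $V(F_\tau)\ge\tau$, and all inner products between values of $F_\tau$ equal $\kappa+O(\tau)$. Lemma A.1 gives $\Gamma(F_\tau)\ge\tau-O(\tau^2)$, uniformly in $m$.

For $c\in(0,1)$, choose $\tau=c\eta\sqrt\varepsilon/\|k\|_2$. For small $\varepsilon$, Lemma A.3 gives $G(\varepsilon)\ge c\eta\sqrt\varepsilon/\|k\|_2-O(\varepsilon)$. Let $c\uparrow1$ and $\|k\|_2\downarrow1/S$. ∎

### B.2. Proof of Theorem 5.2

The upper bound in (5) follows from Theorem 4.3, because $b^2(\eta+\sqrt\varepsilon)^2\le(\eta^2+\varepsilon)/\gamma_0$.

For the lower bound, put
$$s_1^2=\tfrac1{16}\min\{\gamma_0,\eta^2,\eta\sqrt{J_0\varepsilon}\},\qquad s_2^2=\tfrac1{16}\min\{\gamma_0,\varepsilon\}.$$
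By Lemma A.3, it suffices to find admissible schemes and maps $F$ with $\widetilde{\mathcal L}(F)<\varepsilon$ whose gaps are at least constant multiples of $s_1^2/\gamma_0$, $s_2^2/\gamma_0$ and $1/m$, respectively. We repeatedly use $|\sqrt{\eta^2+u}-\eta|\le|u|/\eta$.

**Graph schemes.** Let $H$ be a connected $R$-regular graph whose random walk matrix $P$ has spectral gap $\gamma_H$, and let $\theta\in(0,1]$. Each class is a disjoint copy of $H$. A view of the vertex $a$ is a uniformly random incident edge with probability $\theta$, and $a$ itself otherwise. Append an independent uniform variable on $[0,1]$ to make the scheme atomless. Then $Q=I-\frac\theta2(I-P)$ and $\Delta=R+1$, so
$$\gamma=\theta\gamma_H/2,\qquad J\le R .$$

**Hamming graphs.** Let the vertex set be $[q]^n$, with two words adjacent if they differ in one coordinate. Assume $R=n(q-1)\ge2$. Here $\gamma_H=q/R\ge1/n$.

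Let $h(a)\in\{0,1\}^{[n]\times[q]}$ be the indicator of $\{(i,a_i):i\le n\}$. On an edge, let $h$ be the coordinatewise maximum over its endpoints. For $s^2\le\min\{\eta^2/2,1/(64n)\}$, put $F=(\sqrt{\kappa-ns^2},sh)$. Then $\|F\|^2\le\kappa+s^2\le1$.

A positive pair has inner product $\kappa$, unless both views are the same edge. That event has probability $\theta^2/R$ and gives inner product $\kappa+s^2$. Next, $\mathbb E[h\mid a]=h(a)+\frac\theta R(\mathbf 1-h(a))$, so
$$V(F)=ns^2(1-1/q)(1-\theta/R)^2\ge ns^2/8 .$$
All inner products lie in an interval of length $(n+1)s^2\le2ns^2$. With Lemma A.1, we obtain
$$\widetilde{\mathcal L}(F)\le\frac{4\theta^2s^4}{R\eta^2},\qquad\Gamma(F)\ge\frac{ns^2}8-4(ns^2)^2\ge\frac{ns^2}{16}.\tag{13}$$

**Tori.** Suppose $n\gamma_0\le1/4$, and put $\ell=\lfloor2/\sqrt{n\gamma_0}\rfloor\ge4$ and $\varphi=\pi/\ell$. Take the grid $\mathbb Z_\ell^n$ with $\theta=1$. Then $R=2n$ and
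$$\gamma=\frac{1-\cos2\varphi}{2n}\ge\frac4{n\ell^2}\ge\gamma_0 .$$
Identify each edge with its midpoint $z$, and let $h(z)=\varphi^{-1}(\cos2\varphi z_i,\sin2\varphi z_i)_{i\le n}$. For $s^2\le\gamma_0/16$, the constant $v=s^2\|h\|^2=ns^2\ell^2/\pi^2$ satisfies $s^2/(\pi^2\gamma_0)\le v\le1/32$.

We have $\mathbb E[h\mid a]=\big(1-\frac{1-\cos\varphi}n\big)h(a)$, and $h(a)$ has mean zero. Hence any map $F=(c,sh)$ into the unit ball, with $c$ constant, has $V(F)\ge v\cos^2\varphi\ge v/2$. Lemma A.1 gives
$$\Gamma(F)\ge v/2-4v^2\ge v/4\ge s^2/(40\gamma_0).\tag{14}$$
For a positive pair, $\|h\|^2-\langle h,h^+\rangle$ always lies in $[0,2]$. With probability $1-1/n$, the two edges lie along different coordinates, and it then equals $\zeta=(2-2\cos\varphi)/\varphi^2\le1$.

**The term $s_1^2/\gamma_0$.** Take $s=s_1$.

If $J_0\gamma_0\ge1/4$, use a Hamming graph with $\theta=1$, $n=\lfloor1/(4\gamma_0)\rfloor\le J_0$ and $q=1+\lfloor J_0/n\rfloor$. Then $\max\{2,J_0/2\}\le R\le J_0$ and $\gamma\ge1/(2n)\ge\gamma_0$. By (13), $\widetilde{\mathcal L}\le\varepsilon/32$ and $\Gamma\ge s_1^2/(128\gamma_0)$.

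If $J_0\gamma_0<1/4$, use a torus with $n=\lfloor J_0/2\rfloor\ge J_0/4$ and $c^2=\kappa-v+\zeta s^2$. Then $\|F\|^2\le\kappa+s^2\le1$. A positive pair has inner product $\kappa$ with probability $1-1/n$, and within $2s^2$ of $\kappa$ otherwise. Hence $\widetilde{\mathcal L}\le16s^4/(n\eta^2)\le\varepsilon/4$, and (14) applies.

**The term $s_2^2/\gamma_0$.** Use the torus with $n=1$, $s=s_2$ and $c^2=\kappa-v$. Then $2-2\langle F,F^+\rangle\in[\eta^2,\eta^2+4s^2]$. So $\widetilde{\mathcal L}\le4s^2\le\varepsilon/4$, and (14) applies.

**The term $1/m$.** On any of these schemes, let $F=\sqrt\kappa$ on $\lfloor K/2\rfloor$ classes and $F=-\sqrt\kappa$ on the rest. Then $\widetilde{\mathcal L}=0$, $V(F)=0$ and $Z=Z_0$. The function $-\log$ has second derivative at least $e^{-2}$ on $[1/e,e]$. With $p=\lfloor K/2\rfloor/K\in[1/3,1/2]$, identity (7) gives
$$\Gamma(F)\ge\frac{\mathbb E(Z_m-Z)^2}{2e^2}=\frac{p(1-p)(2\sinh\kappa)^2}{2e^2m}\ge\frac1{9e^2m}.$$
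This proves (5).

**The bound (6).** Use the Hamming graph with $n=1$, $q=N/C_*$ and $\theta=2\gamma_0$. Replace each vertex by $C_*$ samples with the same view distribution. This changes neither the losses nor the nonzero eigenvalues of $Q$, so $\gamma\ge\gamma_0$. The sharing number becomes $C_*$.

Take $s^2=\eta\sqrt{(q-1)\varepsilon}/(8\gamma_0)$, which is at most $\eta^2/64$ by hypothesis. Then (13) gives $\widetilde{\mathcal L}\le\varepsilon/4$ and $\Gamma\ge s^2/16$, and Lemma A.3 yields (6). ∎
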